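# Learning Rates for Sobolev SVM and Their Aggregate from a Gaussian Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the learning rates of Loustau (2008) for Support Vector Machines (SVM) with Sobolev kernels and for their aggregate with exponential weights. The estimators and the exponents are unchanged, no logarithmic factor is lost, and the inputs may have unbounded support.

The proof rests on one fact: a union of intervals does not grow in length when the centres are brought closer together. This reduces the estimation error to an explicit Gaussian integral. Talagrand's inequality, peeling, chaining, entropy estimates for Sobolev balls and interpolation spaces are not needed.

**Keywords:** classification, support vector machines, learning rates, Wills functional, aggregation of classifiers

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with law $P$ on $\mathbb R^d\times\{-1,1\}$. Write $P_X$ for the law of $X$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. The *Bayes rule* is $f^*=\operatorname{sign}(2\eta-1)$, where $\operatorname{sign}(0)=1$. A real function $f$ is judged by its *excess risk*
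$$R(f,f^*)=\mathbb P(\operatorname{sign}f(X)\ne Y)-\mathbb P(f^*(X)\neq Y).$$
Given a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and given $\alpha>0$, the SVM is
$$\hat f_{n,\alpha}=\arg\min_{f\in\mathcal H_K}\Big(\frac1n\sum_{i=1}^n l(Y_i,f(X_i))+\alpha\|f\|_K^2\Big),\qquad l(y,z)=(1-yz)_+.\tag{1}$$
The *clipped version* of $f$ is $f^C=\max(-1,\min(f,1))$. It has the same sign as $f$.

Loustau (2008, Theorem 7) obtains a learning rate for (1) when $\mathcal H_K$ is a Sobolev space, $f^*$ has Besov regularity and $P$ satisfies a margin assumption. His Theorem 12 states that an aggregate attains this rate without knowing the regularity or the margin parameter. His proof imports four results:

1. an oracle inequality of Steinwart et al. (2007);
2. the metric entropy of Sobolev balls;
3. the description of Besov spaces by interpolation;
4. an aggregation inequality of Lecué (2007).

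Most of the difficulty lies in the first. Its textbook form (Steinwart and Christmann, 2008, Chapter 7) uses Talagrand's inequality, peeling and chaining. The recent extension by Schölpple et al. (2026) follows the same scheme.

For bounds in expectation, symmetrization with a negative offset can replace concentration and peeling (Liang et al., 2015; Zhivotovskiy and Hanneke, 2016). For nonlinear classes, such as a clipped RKHS, those papers still use entropy to bound the resulting process. The exponential moment of the Gaussian offset supremum is the Wills functional (Vitale, 1996). Mourtada (2023, Theorem 4.1) proves that contractions decrease this functional, and Block et al. (2024) combine it with symmetrization to study least squares. These two works are the closest to ours in method.

We use a penalized, coordinatewise form of Mourtada's comparison, for which a few lines of proof suffice. It removes the clipping and leaves a Gram determinant, familiar from online prediction with Gaussian processes (Kakade et al., 2005). We bound this determinant along the lines of Janz et al. (2026), with an additional step for unbounded supports. Every ingredient is proved below from elementary probability, linear algebra and Fourier analysis.

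Section 2 states the results for a single SVM, and Section 3 treats the aggregate. Section 4 concludes. All proofs are in Section 5.

## 2. Statistical Performances

Put $R_l(f,f^*)=\mathbb E\,l(Y,f(X))-\mathbb E\,l(Y,f^*(X))$ and $\delta=|2\eta-1|$. The approximation error function is
$$a(\alpha)=\inf_{f\in\mathcal H_K}\big(R_l(f,f^*)+\alpha\|f\|_K^2\big).$$
The following oracle inequality requires no assumption on $P$.

**Theorem 1** *Let $K$ be a bounded measurable kernel with separable RKHS. Let $U\subset\mathbb R^d$ be a Borel set, and let $G_U$ be the Gram matrix $(K(X_i,X_j))$ of the sample points lying in $U$. For all $\alpha>0$ and $0<t\le1$,*
$$\mathbb E R(\hat f_{n,\alpha}^C,f^*)\le 2a(\alpha)+2tP_X(\delta\le t)+40P_X(U^c)+\frac{20}{nt}\,\mathbb E\log\det\Big(I+\frac{10t}{n\alpha}G_U\Big).$$
*An empty determinant equals $1$.*

### 2.1 Sobolev Smooth Kernels

We write $\widehat f$ for the unitary Fourier transform and $|\cdot|$ for the Euclidean norm. From now on, $K$ is a *Sobolev smooth kernel* with exponent $r>d$. This means that $\mathcal H_K$ consists of the continuous real functions $f\in L^2(\mathbb R^d)$ with
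$$\|f\|_{r/2}^2=\int|\widehat f(\omega)|^2(1+|\omega|^2)^{r/2}d\omega<\infty.$$
By the closed graph theorem, $\|\cdot\|_K$ and $\|\cdot\|_{r/2}$ are equivalent. In particular, $\mathcal H_K$ is separable and $K$ is bounded.

### 2.2 Approximation and Complexity of Sobolev Smooth Kernels

Let $0<s<r/2$, fix an integer $k>r/2$, and put $D_zg=g(\cdot+z)-g$. The Besov space $\mathcal B^2_{s,\infty}(\mathbb R^d)$ has the norm
$$\|g\|_{s2\infty}=\|g\|_2+\sup_{z\ne0}|z|^{-s}\|D_z^kg\|_2.$$
We assume that
$$\frac{dP_X}{dx}\le C_0,\qquad f^*=g\quad P_X\text{-a.e., for some real }g\text{ with }\|g\|_{s2\infty}\le L.\tag{2}$$

**Remark 2** (BAYES REGULARITY) The Bayes rule is determined only $P_X$-almost everywhere, and a function of modulus one on all of $\mathbb R^d$ is not square integrable. The hypothesis $f^*\in\mathcal B^2_{s,\infty}(\mathbb R^d)$ of Loustau (2008) must therefore refer to a version of $f^*$. Assumption (2) allows any version.

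Set
$$p=\frac dr\in(0,1),\qquad \beta=\frac{s}{r-s}\in(0,1).$$
The symbol $\lesssim$ hides a constant depending only on $d,r,k,K,s,C_0,L$ and on the margin constants $c_0,t_0$ introduced below. It stays bounded when $s$ ranges over a compact subset of $(0,r/2)$.

**Theorem 3** *Suppose that (2) holds.*

1. *For $0<\alpha\le1$, we have $a(\alpha)\lesssim\alpha^\beta$.*
2. *For each $A\ge1$ there is a closed set $U$ with $P_X(U^c)\lesssim A^{-s/(r-2s)}$ such that, for every $n$, the Gram matrix $G$ of any $m\le n$ points of $U$ satisfies*
$$\log\det(I+AG/n)\lesssim A^p.$$

**Remark 4** (UNBOUNDED SUPPORTS) On a cube, this determinant bound is due to Janz et al. (2026). It fails for arbitrary points of $\mathbb R^d$. So does the entropy bound (20) of Loustau (2008), because distant translates of a bump function have no finite uniform cover at small radius. The set $U$ handles this difficulty without a further assumption.

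### 2.3 Learning Rates

We say that $P$ has *margin parameter* $q\in[0,\infty]$ if
$$P_X(\delta\le t)\le c_0t^q\qquad\text{for }0<t\le t_0.\tag{3}$$
After decreasing $t_0$, we may assume $t_0\le1/10$. For $q=\infty$, (3) means $P_X(\delta\le t_0)=0$, and formulas in $q$ are read as limits. Define $\phi$ and $\gamma=\gamma(q,s)$ by
$$\frac1\phi=p+\beta+\frac{\beta(1-p)}{q+1},\qquad\gamma=\beta\phi.\tag{4}$$
Substituting $p$ and $\beta$ gives the exponents of Loustau (2008):
$$\phi=\frac{r(r-s)(q+1)}{s(r(q+2)-d)+d(r-s)(q+1)},\qquad \gamma=\frac{rs(q+1)}{s(r(q+2)-d)+d(r-s)(q+1)}.$$

**Theorem 5** (Loustau, 2008, Theorem 7) *Let $s>0$ and $r>2s\vee d$. Suppose that (2) and (3) hold, with $q\in[0,\infty]$. Then, for $0<\alpha\le1$,*
$$\mathbb ER(\hat f^C_{n,\alpha},f^*)\lesssim\alpha^\beta\Big(1+\frac1{n\alpha^{1/\phi}}\Big).\tag{5}$$
*In particular, if $\alpha_n$ lies between two fixed positive multiples of $n^{-\phi}$, then*
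$$\mathbb ER(\hat f^C_{n,\alpha_n},f^*)\le Cn^{-\gamma(q,s)},$$
*where $C$ depends only on these multiples and on the constant in (5).*

## 3. Aggregation

The exponent $\phi$ involves the unknown $q$ and $s$. Loustau (2008) removes this dependence with the following procedure, adapted from Lecué (2007).

Fix $a_0,b>0$. Put $n_2=\lceil a_0n/\log n\rceil$, $n_1=n-n_2$ and $\Delta=n_2^b$. We consider $n\ge2$ with $n_1\ge1$, so that the procedure is defined. The grid of parameters is
$$\mathcal G=\Big\{n_2^{-1/2-j/\Delta}:\ j=0,\dots,\Big\lfloor\frac{(2r-d)\Delta}{2d}\Big\rfloor\Big\}.$$
For $\alpha\in\mathcal G$, compute $f_\alpha=\operatorname{sign}\hat f_{n_1,\alpha}$ from the first $n_1$ observations. The remaining observations determine the aggregate
$$\tilde f_n=\sum_{\alpha\in\mathcal G}w_\alpha f_\alpha,\qquad w_\alpha\propto\exp\Big(\sum_{i>n_1}Y_if_\alpha(X_i)\Big),\qquad\sum_{\alpha\in\mathcal G} w_\alpha=1.$$
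Let $Q_{q,s}$ be the set of distributions satisfying (2) and (3).

**Theorem 6** (Loustau, 2008, Theorem 12) *Let $\mathcal K$ be a compact subset of $[0,\infty]\times(0,r/2)$. There is a constant $C$, independent of $n$, such that for all $(q,s)\in\mathcal K$,*
$$\sup_{P\in Q_{q,s}}\mathbb ER(\tilde f_n,f^*)\le Cn^{-\gamma(q,s)}.$$

**Remark 7** (RANGE OF PARAMETERS) The condition $s<r/2$ is implicit in the original statement, which inherits it from the theorem on a single SVM. The endpoints $q=0$ and $q=\infty$ are not in the original statement, and they need no extra argument here.

## 4. Conclusion

Both rates follow from one symmetrization inequality. For the SVM, the symmetrized supremum is bounded by a Gaussian integral. For the aggregate, it is bounded by a finite sum.

The simplification comes from the treatment of clipping. The margin assumption supplies a negative quadratic term in the clipped function only. The usual contraction principle removes the clip from the linear term but leaves it in the quadratic one. Completing the square under the Gaussian density joins the two terms, so that one contraction removes the clip from both. The norm penalty stays inside the integral, so there is no need to split the RKHS into balls.

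## 5. Proofs

We write $Pu$ for the mean of a function $u$ and $P_nu$ for its empirical mean. The variables $\zeta_1,\zeta_2,\dots$ are independent standard Gaussians, independent of the data.

### 5.1 Proof of Theorem 1

**Lemma 8** *Let $G$ be the Gram matrix of $x_1,\dots,x_m$. Let $t,\lambda>0$, and let $\psi_1,\dots,\psi_m:\mathbb R\to\mathbb R$ be $t$-Lipschitz. Put $v_i(f)=\psi_i(f(x_i))$. Then*
$$\mathbb E\sup_{f\in\mathcal H_K}\Big\{\sum_{i=1}^m\Big(\zeta_iv_i(f)-\frac{v_i(f)^2}2\Big)-\frac\lambda2\|f\|_K^2\Big\}\le\frac12\log\det\Big(I+\frac{t^2}\lambda G\Big).$$

**Proof** We begin with the classical one-dimensional case of the Kneser–Poulsen problem. Take any family of open intervals with centres $z_j$ and radii $\rho_j$. Apply a $1$-Lipschitz map to the centres, keeping the radii. We claim that the measure of the union does not increase.

Indeed, any two intervals in a component $J$ of the original union satisfy $|z_i-z_j|+\rho_i+\rho_j\le|J|$. After the move, the intervals from $J$ therefore cover a set of diameter at most $|J|$. Summing over the components proves the claim.

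By Jensen's inequality and completion of the square, the expectation in the lemma is at most $\log W$, where
$$W=(2\pi)^{-m/2}\int_{\mathbb R^m}\sup_f\exp\Big(-\frac12\sum_i(y_i-v_i(f))^2-\frac\lambda2\|f\|_K^2\Big)dy.$$
Fix all coordinates except $y_i$. The integrand has the form $\sup_f c_fe^{-(y_i-v_i(f))^2/2}$. It exceeds a level $\tau>0$ exactly on the union, over $f$ with $c_f>\tau$, of the open intervals with centre $v_i(f)$ and radius $\sqrt{2\log(c_f/\tau)}$.

These centres are the images of the numbers $tf(x_i)$ under the $1$-Lipschitz map $\psi_i(\cdot/t)$. Apply the claim and integrate over $\tau$ and over the other coordinates. This shows that replacing $v_i(f)$ by $tf(x_i)$ cannot decrease the integral. Make this replacement for $i=1,\dots,m$ in turn.

Let $Sf=(f(x_i))_{i\le m}$, so that $G=SS^*$. The ridge regression identity reads
$$\min_f\big(|y-tSf|^2+\lambda\|f\|_K^2\big)=y^\top(I+t^2G/\lambda)^{-1}y,$$
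with minimizer $(t/\lambda)S^*(I+t^2G/\lambda)^{-1}y$. Hence
$$W\le(2\pi)^{-m/2}\int e^{-\frac12y^\top(I+t^2G/\lambda)^{-1}y}dy=\det(I+t^2G/\lambda)^{1/2}.\qquad\blacksquare$$

Now put
$$\xi=Yf^*(X),\qquad u_f=1-f^*f^C\in[0,2],\qquad\mathcal E(f)=P(\xi u_f).$$
The hinge loss is affine on $[-1,1]$, so $l(Y,f^C(X))-l(Y,f^*(X))=\xi u_f(X)$. Since $\mathbb E[\xi\mid X]=\delta(X)$, we have $\mathcal E(f)=P(\delta u_f)$. Comparing with $R(f,f^*)=P(\delta\mathbf 1_{\{\operatorname{sign}f\ne f^*\}})$ gives the standard relations (Zhang, 2004)
$$R(f,f^*)\le\mathcal E(f),\qquad\mathcal E(\operatorname{sign}f)=2R(f,f^*).\tag{6}$$

The next lemma adapts offset symmetrization to the margin assumption.

**Lemma 9** *Let $\mathcal F$ be a countable class of measurable functions, let $\operatorname{pen}:\mathcal F\to[0,\infty)$, and let $0<t\le1$. There are $t$-Lipschitz functions $\psi_i:\mathbb R\to[-t,t]$, each determined by $(X_i,Y_i)$, such that, with $v_i(f)=\psi_i(f(X_i))$,*
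$$\begin{aligned}&\mathbb E\sup_{f\in\mathcal F}\big\{\mathcal E(f)-2P_n(\xi u_f)-2\operatorname{pen}(f)\big\}\\&\qquad\le2tP_X(\delta\le t)+\frac{40}{nt}\,\mathbb E\sup_{f\in\mathcal F}\Big\{\sum_{i=1}^n\Big(\zeta_iv_i(f)-\frac{v_i(f)^2}2\Big)-\frac{nt}{20}\operatorname{pen}(f)\Big\}.\end{aligned}$$

**Proof** Since $0\le u_f\le2$, we have $\mathcal E(f)\ge tPu_f-2tP_X(\delta\le t)$. With $\theta=2\xi-t/2$, it follows that
$$\begin{aligned}\mathcal E(f)-2P_n(\xi u_f)-2tP_X(\delta\le t)&\le2(P-P_n)(\xi u_f)-tPu_f\\&=(P-P_n)(\theta u_f)-\tfrac t2(P+P_n)u_f.\end{aligned}$$
Subtract $2\operatorname{pen}(f)$ and take the expected supremum. By Jensen's inequality, replacing $P$ on the right by the empirical measure of an independent sample gives an upper bound.

Exchanging the $i$th observations of the two samples changes the sign of the $i$th summand in the first term and leaves the second term unchanged. We may therefore insert independent uniform signs $\sigma_i$. Separating the two samples gives the bound
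$$\frac2n\,\mathbb E\sup_f\Big\{\sum_i\Big(\sigma_i\theta_i-\frac t2\Big)u_f(X_i)-n\operatorname{pen}(f)\Big\}.$$

Take $\sigma_i=\operatorname{sign}\zeta_i$. Then $\sigma_i=\sqrt{\pi/2}\;\mathbb E[\zeta_i\mid\sigma_i]$, so Jensen's inequality allows us to replace $\sigma_i\theta_i$ by $c_i\zeta_i$, where $c_i=\sqrt{\pi/2}\,\theta_i$. Note that $c_i^2\le25\pi/8<10$. The function
$$\psi_i(z)=\frac{tc_i}{20}\big(1-f^*(X_i)z^C\big)$$
is $t$-Lipschitz and bounded by $t$, and our bound becomes
$$\frac{40}{nt}\,\mathbb E\sup_f\Big\{\sum_i\Big(\zeta_iv_i(f)-\frac{t^2}{40}u_f(X_i)\Big)-\frac{nt}{20}\operatorname{pen}(f)\Big\}.$$
Finally, $u_f^2\le2u_f$ gives $v_i(f)^2/2\le t^2u_f(X_i)/40$. ∎

**Proof (of Theorem 1)** Clipping does not increase the hinge loss. Comparing the objective (1) at $\hat f_{n,\alpha}$ with its value at any fixed $f$, and taking expectations, therefore gives
$$\mathbb E\big[P_n(\xi u_{\hat f_{n,\alpha}})+\alpha\|\hat f_{n,\alpha}\|_K^2\big]\le a(\alpha).$$
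Consequently,
$$\mathbb E\,\mathcal E(\hat f_{n,\alpha})\le2a(\alpha)+\mathbb E\sup_{f\in\mathcal H_K}\big\{\mathcal E(f)-2P_n(\xi u_f)-2\alpha\|f\|_K^2\big\}.$$
By continuity, the supremum may be restricted to a countable dense set. Apply Lemma 9 with $\operatorname{pen}(f)=\alpha\|f\|_K^2$.

In the resulting sum, each term with $X_i\notin U$ is at most $t|\zeta_i|$. These terms contribute at most $40P_X(U^c)$ to the bound. To the remaining terms, apply Lemma 8 conditionally on the data, with $\lambda=nt\alpha/10$. Then use (6). ∎

### 5.2 Proof of Theorem 3

*Approximation.* By (2) and Plancherel's formula,
$$\int|\widehat g(\omega)|^2|e^{i\omega\cdot z}-1|^{2k}d\omega\le L^2|z|^{2s}.$$
Average over $z\sim N(0,B^{-2}I)$, where $B>0$. For $|\omega|>B$, the mean of $|e^{i\omega\cdot z}-1|^2$ is $2(1-e^{-|\omega|^2/(2B^2)})\ge1/2$. The mean of its $k$th power is thus at least $2^{-k}$, and
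$$\int_{|\omega|>B}|\widehat g|^2\lesssim B^{-2s}.$$
Define $g_B$ by $\widehat{g_B}=\widehat g\,\mathbf 1_{\{|\omega|\le B\}}$. For $B\ge1$, the last bound gives
$$P(g_B-f^*)^2\lesssim B^{-2s},\qquad\|g_B\|_K^2\lesssim\|g\|_2^2+\int_0^B\tau^{r-1}\Big(\int_{|\omega|>\tau}|\widehat g|^2\Big)d\tau\lesssim B^{r-2s}.\tag{7}$$
The hinge loss is $1$-Lipschitz, so $a(\alpha)\lesssim B^{-s}+\alpha B^{r-2s}$. Taking $B=\alpha^{-1/(r-s)}$ proves the first assertion.

*Choice of $U$.* We seek a closed set such that
$$P_X(U^c)\lesssim A^{-s/(r-2s)},\qquad U\text{ is covered by}\lesssim h^{-d}\text{ balls of radius }h\text{ whenever }0<h\le A^{-1/(2r)}.\tag{8}$$
If $P_X$ were supported in a fixed cube, that cube would do. In general, take
$$F=g_B\quad\text{with }B^{r-2s}=\sqrt A,\qquad U=\{|F|\ge1/2\}.$$
Since $|f^*|=1$, the first part of (8) follows from (7) and Markov's inequality.

The reproducing kernel for the norm $\|\cdot\|_{r/2}$ is $\kappa(x-y)$, where
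$$\kappa(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}(1+|\omega|^2)^{-r/2}d\omega.$$
The function $(1+|\omega|^2)^{-r/2}$ and all its derivatives are integrable, so $|\kappa(x)|\lesssim(1+|x|)^{-d-1}$. For points $y_j$ at mutual distances at least $1$, the symmetric matrix $(\kappa(y_i-y_j))$ therefore has absolute row sums $\lesssim1$. Its operator norm is then $\lesssim1$, which means that $\sum_jf(y_j)^2\lesssim\|f\|_{r/2}^2$ for all $f\in\mathcal H_K$.

Let $z_1,\dots,z_J\in U$ have mutual distances at least $h$. Applying this inequality to $F(h\,\cdot)$ at the points $z_j/h$ yields
$$\frac J4\le\sum_jF(z_j)^2\lesssim h^{-d}\big(\|F\|_2^2+h^r\|F\|_K^2\big)\lesssim h^{-d}\big(1+h^r\sqrt A\big).$$
A maximal such family gives the cover in (8).

*The determinant.* Let $x_1,\dots,x_m\in U$ and $Sf=(f(x_i))_{i\le m}$, so that $G=SS^*$. Fix $h$ as in (8). Let $T_zf$ be the Taylor polynomial of degree $k-1$ at $z$ of the function with Fourier transform $\widehat f\,\mathbf 1_{\{|\omega|\le1/h\}}$.

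For real $y$, we have $|e^{iy}-\sum_{j<k}(iy)^j/j!|\le|y|^k$. For $|x-z|\le h$, Fourier inversion and the Cauchy–Schwarz inequality therefore give
$$|f(x)-T_zf(x)|^2\lesssim\|f\|_K^2\int\min(1,h|\omega|)^{2k}|\omega|^{-r}d\omega\lesssim h^{r-d}\|f\|_K^2.$$
The integral converges because $d<r<2k$.

Assign to each $x_i$ a centre $z(i)$ of the cover within distance $h$, and set $Tf=(T_{z(i)}f(x_i))_{i\le m}$. The space of polynomials of degree less than $k$ has fixed dimension. With $\|\cdot\|_{HS}$ denoting the Hilbert–Schmidt norm, we get
$$\operatorname{rank}T\lesssim h^{-d},\qquad\|S-T\|_{HS}^2\lesssim nh^{r-d}.$$

We finish with the argument of Janz et al. (2026, Theorem 1 and Lemma 2). Let $N(\tau)$ be the trace of $\tau G(nI+\tau G)^{-1}$. This matrix is dominated by both $I$ and $\tau G/n$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $T$, so that $\Pi S=\Pi(S-T)$. Using the first domination on the range of $T$ and the second on its complement, we obtain
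$$N(\tau)\le\operatorname{rank}T+\frac\tau n\|\Pi S\|_{HS}^2\lesssim h^{-d}+\tau h^{r-d}.$$
For $\tau\ge\sqrt A$ we may take $h=\tau^{-1/r}$, which gives $N(\tau)\lesssim\tau^p$. Also, $N$ is nondecreasing, and $N(\tau)\le\tau\operatorname{tr}G/n\lesssim\tau$. Splitting the following integral at $1$ and $\sqrt A$, we conclude that
$$\log\det(I+AG/n)=\int_0^AN(\tau)\frac{d\tau}\tau\lesssim1+A^{p/2}\log A+A^p\lesssim A^p.\qquad\blacksquare$$

### 5.3 Proof of Theorem 5

Put
$$t=t_0\alpha^{\beta/(q+1)},\qquad A=\alpha^{\beta/(q+1)-1}.$$
Then $A\ge\alpha^{\beta-1}\ge1$ and $10t/\alpha\le A$. Apply Theorem 1 with the set $U$ from Theorem 3. Since $1-\beta=(r-2s)/(r-s)$, the first three terms are controlled by
$$a(\alpha)\lesssim\alpha^\beta,\qquad tP_X(\delta\le t)\le c_0\alpha^\beta,\qquad P_X(U^c)\lesssim\alpha^{(1-\beta)s/(r-2s)}=\alpha^\beta.$$
By (4), the last term is at most a constant times
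$$\frac{A^p}{nt}=\frac{\alpha^{-p-\beta(1-p)/(q+1)}}{t_0n}=\frac{\alpha^{\beta-1/\phi}}{t_0n}.$$
This proves (5), and substituting $\alpha_n$ gives the rate. The finitely many $n$ with $\alpha_n>1$ are covered by the bound $R(\cdot,f^*)\le1$. ∎

### 5.4 Proof of Theorem 6

Constants may now also depend on $a_0$, $b$ and $\mathcal K$. On $\mathcal K$, the number $\beta$ stays away from $0$ and $1$. By (4),
$$\frac12<\phi\le\frac1{p+\beta}<\frac rd,\qquad\gamma<1.\tag{9}$$
Since $R(\cdot,f^*)\le1$, it suffices to treat $n$ above a threshold that is uniform on $\mathcal K$. In particular, we may assume $n_1\ge n/2$ and $n_2\ge2$.

*The grid contains a good parameter.* Put $\phi'=\phi\log n/\log n_2$. By (9), $\phi'\in[1/2,r/d]$ for large $n$. The index $j=\lfloor(\phi'-1/2)\Delta\rfloor$ then defines a point $\alpha_*\in\mathcal G$ with
$$n^{-\phi}\le\alpha_*\le n_2^{1/\Delta}n^{-\phi}\le e^{1/b}n^{-\phi}.$$
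By (6), and by (5) with sample size $n_1$, we have $\mathbb E\,\mathcal E(f_{\alpha_*})\lesssim n^{-\gamma}$.

*The aggregate does as well.* Let $M=\operatorname{card}\mathcal G$, so that $\log M\lesssim\log n$. Let $e_\alpha$ be the empirical mean of $\xi u_{f_\alpha}$ over the second subsample. Since $Yf_\alpha(X)=\xi-\xi u_{f_\alpha}(X)$, the weights are
$$w_\alpha=\frac{\exp(-n_2e_\alpha)}Z,\qquad Z=\sum_{\alpha\in\mathcal G}\exp(-n_2e_\alpha)\ge\exp(-n_2e_{\alpha_*}).$$
As in Lecué (2007), we use that their entropy is at most $\log M$:
$$\sum_\alpha w_\alpha e_\alpha=\frac1{n_2}\Big(\sum_\alpha w_\alpha\log\frac1{w_\alpha}-\log Z\Big)\le e_{\alpha_*}+\frac{\log M}{n_2}.$$
The functional $\mathcal E$ is affine on functions with values in $[-1,1]$. Hence
$$\mathcal E(\tilde f_n)=\sum_\alpha w_\alpha\mathcal E(f_\alpha)\le2e_{\alpha_*}+\frac{2\log M}{n_2}+\max_\alpha\{\mathcal E(f_\alpha)-2e_\alpha\}.$$

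Condition on the first subsample, and apply Lemma 9 to the second with $\mathcal F=\{f_\alpha:\alpha\in\mathcal G\}$ and $\operatorname{pen}=0$. For each fixed vector $v$, we have $\mathbb E\exp\sum_i(\zeta_iv_i-v_i^2/2)=1$. By Jensen's inequality, the expected maximum of $M$ such sums is at most $\log M$. Therefore
$$\mathbb E\,\mathcal E(\tilde f_n)\le2\,\mathbb E\,\mathcal E(f_{\alpha_*})+2tP_X(\delta\le t)+\frac{42\log M}{n_2t}.$$

Take $t=t_0n^{-\gamma/(q+1)}$. The first two terms are $\lesssim n^{-\gamma}$. The third is $\lesssim(\log n)^2n^{-1+\gamma/(q+1)}$. This is also $\lesssim n^{-\gamma}$, because (4) and (9) give
$$1-\gamma-\frac\gamma{q+1}=\phi p\Big(1-\frac\beta{q+1}\Big)\ge\frac{p(1-\beta)}2,$$
which is bounded away from zero on $\mathcal K$. Inequality (6) completes the proof. ∎
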